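# The Number of Rounds Needed to Fit a Polynomial Histogram from Mergeable Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The polynomial histogram is computed from local moments, which take little space and can be merged exactly across pieces of a data set. We determine what is lost by using summaries of this kind when the density may approach zero and the error is the squared Hellinger distance. The density is a polynomial of fixed degree $k\ge1$ on an interval, so the raw data give risk of order $1/n$. The statistician collects $R$ exactly mergeable summaries, each chosen after seeing the earlier ones. For any budget between a sufficiently large multiple of $\log^2 n$ and $n^{o(1)}$ bits per summary, the minimax risk is $n^{-1+\beta(k,R)+o(1)}$, where $\beta(k,R)$ is an explicit rational number. With such a budget, the rate $1/n$ is attainable if and only if $R$ is at least the number of binary digits of $k$. The same exponent governs bin-by-bin estimation on many bins. As $k$ grows, $\beta(k,R)$ tends to $2^{-R}$, and no finite-dimensional linear model has a worse exponent than this limit.

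KEY WORDS: Polynomial histogram, local moment method, mergeable summary, Hellinger distance, minimax risk, rounds of adaptivity.

## 1 Introduction

A histogram can be computed separately on pieces of a data set and the results added. Sagae and Scott (1997) kept this property in their polynomial histogram, which fits a polynomial of degree $k$ on each bin by matching local moments. Papkov and Scott (2010) and Stokely et al. (2026) developed the method for pre-binned data and for monitoring computer systems. Sagae and Scott closed with the expectation that, for massive data, the accuracy of local moments would make up for any loss of efficiency relative to likelihood methods.

In this paper we find the size of the loss caused by summarizing, for local moments and for every other short summary that merges exactly. We use the squared Hellinger distance, which determines how many observations a likelihood ratio test needs to tell the estimate from the truth. On one bin the raw data give risk of order $1/n$. So do local moments, if the polynomial is bounded away from zero. Without that restriction, no single summary of $n^{o(1)}$ bits does better than $n^{-3/4+o(1)}$ for a quadratic.

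The remedy is to look at the summary and then request another. We find the best exponent for every degree and every number of such rounds. For a quartic, one, two and three rounds give $n^{-5/8}$, $n^{-23/24}$ and $n^{-1}$. In general, short summaries reach the rate of the raw data after exactly $\lfloor\log_2k\rfloor+1$ rounds. The reason is that much of the information lies near the approximate zeros of the density, and each round halves the largest order of a zero that remains to be located.

The rate $1/n$ for raw data comes from the theory of Le Cam (1973) and Birgé (1983, 2006), with the entropy bound for convex models of Compton et al. (2026). Acharya et al. (2017) and Compton and Li (2026) give fast piecewise polynomial estimators in total variation and Hellinger distance, working from the whole sample. Quan and Lin (2022) study memory requirements for one-pass nonparametric estimation. The closest question we know is that of Chang and Kannan (2009), who trade passes against memory when learning mixtures of uniform distributions. Our setting differs in three ways:

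(i) The knots are known, and the difficulty is already present in a linear model of fixed dimension.

(ii) The sample size is fixed, and the quantity traded against rounds is the Hellinger risk.

(iii) The summaries must merge exactly.

Our lower bound uses the pointer-following argument of communication complexity (Nisan and Wigderson, 1993; Chakrabarti, Cormode and McGregor, 2008). The new steps are to realize the pointers as nested zeros of a nonnegative polynomial, and to show that nothing worse can occur.

Section 2 defines the estimators and the exponent. Section 3 contains the theorems and their proofs. Section 4 works out special cases, and Section 5 discusses the scope of the results.

## 2 Notation and Definitions

Let $\mathcal P_k$, $k\ge1$, be the set of probability densities on $[0,1]$ that are polynomials of degree at most $k$. The data $X_1,\dots,X_n$, $n\ge2$, are independent with density $f$. For nonnegative functions put $H^2(g,\tilde g)=\int(\sqrt g-\sqrt{\tilde g})^2$. We often use

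$$
(\sqrt g-\sqrt{\tilde g})^2\le\min\{|g-\tilde g|,\ (g-\tilde g)^2/g\}. \tag{1}
$$

If $\int g\ge1$, normalizing $g$ and $\tilde g$ to be densities at most doubles $H(g,\tilde g)$.

In one *round*, the statistician chooses a commutative monoid $(\mathcal S,\oplus)$ with at most $2^M$ elements and measurable maps $\psi_1,\dots,\psi_n$ into $\mathcal S$, and is told

$$
\psi_1(X_1)\oplus\cdots\oplus\psi_n(X_n). \tag{2}
$$

This is what we mean by an exactly mergeable summary of $M$ bits. Examples are bin counts, sums of rounded local moments or of any other bounded rounded functions, rounded minima and maxima, and lists of these. The choice may depend on earlier summaries and on external randomization. Since $\psi_i$ may depend on $i$, different rounds may use the same observations or different ones.

An *$(R,M)$-estimator* is a density computed in any way from $R$ such summaries and the randomization. Define

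$$
\mathcal R_n(k,R,M)=\inf_{\hat f}\ \sup_{f\in\mathcal P_k}\mathrm E_fH^2(f,\hat f),
$$

where the infimum is over $(R,M)$-estimators.

A *chain* is a sequence of even integers $q_1,\dots,q_R$, followed by $q_{R+1}=1$, such that $q_1\le k$ and $q_j\ge2q_{j+1}$ for $1\le j\le R$. Put

$$
\gamma(q,q')=\frac{q+1-2q'}{2(q+1-q')},\qquad
\beta(k,R)=\max_{\text{chains}}\ \prod_{j=1}^R\gamma(q_j,q_{j+1}), \tag{3}
$$

with $\beta=0$ if there is no chain. Every factor lies in $(0,1/2)$. Thus $\beta(k,R)>0$ exactly when $k\ge2^R$.

The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $k$.

## 3 Theoretical Properties of Estimators Based on Mergeable Summaries

The first two theorems identify the exponent for polynomials. The third places it among general linear models.

**Theorem 1:** *If $M\ge C\log^2n$, then for every $R\ge1$,*

$$
\mathcal R_n(k,R,M)\le C\,n^{-1+\beta(k,R)}. \tag{4}
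$$

*Each round need only record the counts in $O(\log n)$ intervals.*

**Theorem 2:** *For all $M\ge1$ and $R\ge1$,*

$$
\mathcal R_n(k,R,M)\ge c\,\max\{n^{-1},\ M^{-8k}\,n^{-1+\beta(k,R)}\}. \tag{5}
$$

**Theorem 3:** *Let $V$ be a $D$-dimensional linear space of integrable functions on a measure space, and suppose $\alpha=D/\lfloor n/R\rfloor\le1$. There is an $R$-round estimator, recording $D$ weighted moments of $O(\log n)$ bits each per round, such that for every density $f\in V$,*

$$
\mathrm E_fH^2(f,\hat f)\le\mathrm E_f\int f\log(f/\hat f)\le100\,\alpha^{1-2^{-R}}. \tag{6}
$$

Four lemmas precede the proofs. The first two serve Theorem 1 and the last two serve Theorem 2.

**Lemma 1:** *Let $g$ be a polynomial of degree at most $k$, let $I$ be an interval of length $d$, and let $x\in I$.*

*(a) With $J$ ranging over the $k+1$ equal parts of $I$,*

$$
\max_i|g^{(i)}(x)|d^i\asymp\sup_I|g|\asymp\frac1d\int_I|g|\asymp\frac1d\max_J\Big|\int_Jg\Big|.
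$$

*(b) There is $A=A(k)\ge1$ such that, if $g\ge0$ on $[x-d,x+d]$, then*

$$
\max_i|g^{(i)}(x)|d^i\le A\max_{i\text{ even}}|g^{(i)}(x)|d^i.
$$

*(c) Let $g\ge0$ on $I$, $F=\sup_Ig>0$ and $2\le q\le k$. Suppose that every $y\in I$ has an index $i\le q$ with $|g^{(i)}(y)|d^i\ge cF$. Then for $\epsilon>0$,*

$$
\int_I\min(\epsilon,\epsilon^2/g)\lesssim d\,\epsilon\,(\epsilon/F)^{1/q}.
$$

**Proof of Lemma 1:** After scaling $I$ to $[0,1]$, the quantities in (a) are norms on a finite-dimensional space. The last is a norm because $k+1$ vanishing integrals force $k+1$ roots. Taylor's formula gives uniformity in $x$.

For (b), note that for $|t|\le d$ we have $0\le g(x+t)\le g(x+t)+g(x-t)$. The right side involves only even derivatives at $x$, and (a) applies.

For (c), cover $I$ by boundedly many closed intervals, on each of which one index $i\le q$ satisfies the hypothesis throughout. Let $\{g\le s\}$ have measure $\ell>0$ in one of them. If $i\ge1$, this set contains $i+1$ points with gaps at least $\ell/i$. The divided difference of $g$ at these points shows that $Fd^{-i}\lesssim s\ell^{-i}$. If $i=0$, then $s\ge cF$. Hence $|\{y\in I:g(y)\le s\}|\lesssim d(s/F)^{1/q}$ for all $s>0$. The integral is at most $\sum_{l\ge0}2^{-l}\epsilon\,|\{y\in I:g(y)\le2^{l+1}\epsilon\}|$, and summing gives (c) because $q\ge2$. ∎

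**Lemma 2:** *Fix a finite partition of $[0,1]$ into intervals $J$. From the counts of a sample of size $\nu$ from $f\in\mathcal P_k$, one can compute $\hat f\in\mathcal P_k$ such that, for all $u>0$,*

$$
\mathrm P\Big\{\nu\sum_J\Big(\sqrt{\textstyle\int_Jf}-\sqrt{\textstyle\int_J\hat f}\Big)^2>u\Big\}\le Ce^{-cu}.
$$

**Proof of Lemma 2:** We use the following theorem of Le Cam (1973) and Birgé (1983, 2006). Suppose that in a family of distributions, each Hellinger ball of any radius $\eta$ contains at most $K$ points at mutual distances greater than $\eta/2$. Then some estimator with values in the family satisfies $\mathrm P(\nu H^2>u)\le C_Ke^{-c_Ku}$ for all $u>0$, uniformly over the family.

We verify the hypothesis by the volume argument of Compton et al. (2026, Theorem 2). The vectors $(\int_Jf)_J$ form a convex set of dimension at most $k$, and a ball $\mathcal B$ in this set is convex. For $p\in\mathcal B$, convexity of $H^2(p,\cdot)$ shows that the subset $p+(\mathcal B-p)/64$ of $\mathcal B$ lies within $\eta/4$ of $p$. For separated points these subsets are disjoint. Comparing volumes gives $K\le64^k$. ∎

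For the lower bound, consider the tree whose nodes at depth $j$ are the words in $\{1,\dots,B\}^j$, $0\le j\le R+1$. Each node $v$ of depth at most $R$ carries a *pointer* $\theta_v$. The pointers are independent and uniform on $\{1,\dots,B\}$. They define a path $v_0=\emptyset$, $v_{j+1}=v_j\theta_{v_j}$. Let $\Theta_j$ denote the pointers at depth $j$.

**Lemma 3:** *Let $Y_0,\dots,Y_R$ be independent, with $\Theta_j$ a function of $Y_j$. For $1\le r\le R$ and $0\le j\le R$, let $T_{r,j}$ be an $M$-bit function of $Y_j$ and of the $T_{r',j'}$ with $r'<r$. Given all the $T_{r,j}$ and $\Theta_0,\dots,\Theta_{R-1}$, the law of $\theta_{v_R}$ has expected total variation distance at most $R^2\sqrt{M/B}$ from the uniform law.*

**Proof of Lemma 3:** Let $\mathcal F_r$ be generated by the messages $T_{r',j}$ with $r'\le r$ and by $\Theta_0,\dots,\Theta_{r-1}$. It determines $v_r$. Let $\Delta_r$ be the expected distance from uniform of $\theta_{v_r}$ given $\mathcal F_r$, so that $\Delta_0=0$. Let $\mathcal G_r$ be generated by $\mathcal F_{r-1}$ and $T_{r,r}$.

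Once the earlier rounds are fixed, each message restricts only one $Y_j$. The atoms of $\mathcal F_r$ and $\mathcal G_r$ are therefore product sets in $(Y_0,\dots,Y_R)$. It follows that

(i) $Y_r$ has the same law given $\mathcal F_r$ as given $\mathcal G_r$;

(ii) $Y_{r-1}$ has the same law given $\mathcal G_r$ as given $\mathcal F_{r-1}$.

For $w$ at depth $r$, let $\tau_w\in[0,1]$ be the distance from uniform of $\theta_w$ given $\mathcal G_r$. The messages contain at most $2R^2M$ bits in all, and $\Theta_r$ is independent of the other pointers. Pinsker's inequality and the independence of the $\theta_w$ give, in terms of mutual information,

$$
\sum_w\mathrm E\tau_w^2\le\tfrac12\sum_wI(\theta_w;\mathcal G_r)\le\tfrac12I(\Theta_r;\mathcal G_r)\le R^2M.
$$

By (i), $\Delta_r=\mathrm E\tau_{v_r}$. By (ii), replacing the conditional law of $\theta_{v_{r-1}}$ given $\mathcal G_r$ with the uniform law costs at most $\Delta_{r-1}$. Hence

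$$
\Delta_r\le\Delta_{r-1}+\mathrm E\,\frac1B\sum_{b=1}^B\tau_{v_{r-1}b}\le\Delta_{r-1}+R\sqrt{M/B}.
$$

Summing over $r$ proves the lemma. ∎

We now attach polynomials to the tree. Fix a chain, an even $B\ge16$, and scales $1=\rho_0>\rho_1>\dots>\rho_R$ with $r_j=\rho_j/\rho_{j-1}\le B^{-2}$. For $1\le j\le R$ put

$$
L_j=\prod_{l=1}^{j-1}\rho_l^{\,q_l-q_{l+1}},\qquad F_j=L_j\rho_{j-1}^{\,q_j},\qquad e_j=q_j-q_{j+1}+1.
$$

Set $a_\emptyset=0$. For $v$ at depth $j<R$, set $a_{vb}=a_v+\rho_j(B+b)/(4B)$, and let the *window* $J_{vb}$ be the open interval of radius $\rho_j/(8B)$ about $a_{vb}$. Windows of siblings are disjoint. The windows of the children of a node lie in the middle half of its window. All windows lie in $(0,3/4)$.

At depth 1 let $p_v(x)=(x-a_v)^{q_1}$. For $v$ at depth $1\le j<R$, let $p_{vb}$ be $p_v$ minus its Taylor polynomial of degree $q_{j+1}-1$ at $a_{vb}$. For $v$ at depth $R$, let $p_{vb}=p_v$ if $b$ is even and $p_{vb}=p_v+L_R\rho_R^{q_R}$ if $b$ is odd. All these polynomials have degree $q_1\le k$.

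**Lemma 4:** *Let $v$ have depth $1\le j\le R$, and let $\omega$ be a leaf below it. For real $x$ write $t=|x-a_v|$ and $s=t/\rho_{j-1}$. Then*

$$
p_v(x)\asymp t^{q_j}W_j(t),\qquad W_j(t)=\prod_{l=1}^{j-1}(t+\rho_l)^{q_l-q_{l+1}}, \tag{7}
$$

$$
|p_\omega(x)-p_v(x)|\lesssim E_j(s):=F_j\,r_j^{e_j}(1+s)^{q_{j+1}-1}, \tag{8}
$$

$$
p_\omega(x)\gtrsim F_j\,s^{q_j}\quad\text{if }x\notin J_v. \tag{9}
$$

*In particular, all the polynomials are nonnegative.*

**Proof of Lemma 4:** We show by induction that $p_v^{(i)}(x)\asymp t^{q_j-i}W_j(t)$ for every even $i<q_j$. This is clear for $j=1$. For $j>1$ let $u$ be the parent of $v$, and put $g=p_u^{(q_j)}=p_v^{(q_j)}$. By induction, $g\ge0$. Since $|a_v-a_u|\asymp\rho_{j-1}$, the induction hypothesis also gives

$$
\sup_{|y-a_v|\le t}g(y)\asymp(t+\rho_{j-1})^{q_{j-1}-q_j}\,W_{j-1}(t+\rho_{j-1})\asymp W_j(t).
$$

The derivatives of $p_v$ of order less than $q_j$ vanish at $a_v$, and $q_j-i$ is even. Thus $p_v^{(i)}(x)$ is the integral of $|x-y|^{q_j-i-1}g(y)/(q_j-i-1)!$ over the segment joining $a_v$ and $x$. By equivalence of norms on polynomials, this is of order $t^{q_j-i}$ times the supremum above. This proves the claim, and $i=0$ gives (7).

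On $|x-a_v|\le\rho_j$, formula (7) at depths $j$ and $R$ shows that $p_v$ and $p_\omega$ are both $\lesssim L_j\rho_j^{q_j}=F_jr_j^{q_j}$. Here we use $L_R\rho_R^{q_R}\le L_j\rho_j^{q_j}$. Their difference has degree at most $q_{j+1}-1$. By Lemma 1(a), it is everywhere $\lesssim F_jr_j^{q_j}(1+t/\rho_j)^{q_{j+1}-1}$ in absolute value. As $1+t/\rho_j\le(1+s)/r_j$, we get (8).

Finally, let $w$ be the parent of $\omega$. If $x\notin J_v$, then $|x-a_w|\ge t/2$. Apply (7) to $w$, using $t+\rho_l\ge\rho_l$ for $l<j$ and $t+\rho_l\ge t$ for $l\ge j$. This gives $p_\omega\ge p_w\gtrsim L_jt^{q_j}$, which is (9). ∎

We turn to the theorems.

**Proof of Theorem 1:** We may assume $R\le\lfloor\log_2k\rfloor+1$ and $n\ge R$. Round $r$ uses its own block of $\lfloor n/R\rfloor$ observations.

*The estimator.* Put $\Lambda=4kA$, and start with the set of centers $\mathcal C_1=\{0,1\}$. In round $r$, begin with $[0,1]$ and keep bisecting any interval $I$ for which

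$$
|I|>1/n\quad\text{and}\quad\operatorname{dist}(I,\mathcal C_r)\le\Lambda|I|.
$$

Call the final intervals *cells*. Cut each cell into $k+1$ equal parts, record the counts in the parts, and compute $\hat f_r$ by Lemma 2. To form $\mathcal C_{r+1}$, take the complex roots of all nonconstant derivatives $\hat f_r^{(i)}$, $i\ge0$, and add to $\mathcal C_r$ those real parts that lie in $[0,1]$. The final estimate is $\hat f_R$.

The number of centers is bounded, so boundedly many intervals of each length are bisected. There are thus $O(\log n)$ counts, which take $O(\log^2n)$ bits. Each partition into cells refines the preceding one.

For a cell $I$ of round $r$, let

$$
U_{r,I}=n\sum_{J\subset I}\Big(\sqrt{\textstyle\int_Jf}-\sqrt{\textstyle\int_J\hat f_r}\Big)^2,\qquad
U=\max\Big\{1,\ \max_r\sum_IU_{r,I}\Big\}.
$$

Lemma 2, applied given the earlier blocks, yields $\mathrm EU^4\lesssim1$. It remains to prove the deterministic bound $nH^2(f,\hat f_R)\lesssim U^4n^\beta$. From Lemma 1(a) and $|a-b|\le|\sqrt a-\sqrt b|\,(2\sqrt a+|\sqrt a-\sqrt b|)$, we have

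$$
n|I|\sup_I|\hat f_r-f|\lesssim\Big(U_{r,I}\;n\int_If\Big)^{1/2}+U_{r,I}. \tag{10}
$$

Write $H_I^2$ for the contribution of a cell $I$ of the last round to $H^2(f,\hat f_R)$.

*Flat cells.* Suppose $\inf_If\gtrsim\sup_If$. Then (1) and (10) give $nH_I^2\lesssim U_{R,I}$: use the first term in (1) if $n\int_If\le U_{R,I}$, and the second otherwise. Such cells contribute $O(U)$ to $nH^2$ in total.

If the real part of every root of $f$ is at distance at least $|I|$ from $I$, then $\sup_If\le2^k\inf_If$. We claim that only boundedly many cells fail this condition. Suppose that $\operatorname{dist}(a,I)<|I|$ and $\operatorname{dist}(a,I')<|I'|$ for a point $a$ and cells with $|I'|\le|I|/4$. The parent of $I'$ was bisected, so $|I|>1/n$ and

$$
\operatorname{dist}(I,\mathcal C_R)\le|I|+3|I'|+2\Lambda|I'|\le\Lambda|I|.
$$

Then $I$ would have been bisected, a contradiction. The cells with $\operatorname{dist}(a,I)<|I|$ therefore have comparable lengths, and their number is bounded. This proves the claim.

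It now suffices to show that every cell $I$ of the last round satisfies

$$
nH_I^2\lesssim U^4n^\beta. \tag{11}
$$

*The last round.* If $n\int_If\lesssim1$, then (1) and (10) give $nH_I^2\lesssim U$. This covers $|I|\le1/n$, since $\sup f\lesssim1$. So let $|I|>1/n$, and let $I_1\supset\dots\supset I_R=I$ be the cells containing $I$ in successive rounds, with lengths $d_r$. Then

$$
\operatorname{dist}(I_r,\mathcal C_r)>\Lambda d_r. \tag{12}
$$

For $x\in I$, define

$$
G_r(x)=\max_{i\text{ even}}\,n\,|f^{(i)}(x)|\,d_r^{\,i+1},
$$

and let $q_r(x)$ be an even index attaining the maximum. The endpoints are centers, so by (12) Lemma 1(b) applies and $G_r(x)\asymp n\int_{I_r}f$. Fix $x\in I$ at which $q_R(x)$ is largest, and drop $x$ from the notation. We have $n\gtrsim G_1\ge\dots\ge G_R$.

If $q_R=0$, the cell is flat. If $G_R<1$, then $n\int_If\lesssim1$. We may therefore assume $q_R\ge2$ and $G_R\ge1$. By (10), $nd_R\sup_I|\hat f_R-f|\lesssim U\sqrt{G_R}$. Lemma 1(c) with $q=q_R$ gives

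$$
nH_I^2\lesssim U\sqrt{G_R}\,\big(U/\sqrt{G_R}\big)^{1/q_R}\le U^2\,G_R^{\gamma(q_R,1)}. \tag{13}
$$

*The earlier rounds.* Let $r<R$, and suppose $q'=q_{r+1}\ge2$. Put $\delta=\hat f_r-f$ and $z=d_{r+1}/d_r\le1$. We claim that

$$
n|\delta^{(i)}(x)|\,d_{r+1}^{\,i+1}>G_{r+1}/2\quad\text{for }i=q'-1\text{ or }i=q'. \tag{14}
$$

If not, Lemma 1(b) shows that $g=\hat f_r^{(q'-1)}$ satisfies $g'(x)\ne0$ and $|g(x)|\le(2A+1)d_{r+1}|g'(x)|$. Either $g(x)=0$, or $g'(x)/g(x)=\sum_\zeta(x-\zeta)^{-1}$, summed over the roots of $g$. In both cases some root is within $k(2A+1)d_{r+1}\le\Lambda d_{r+1}$ of $x$. Its real part, or else an endpoint of $[0,1]$, is a member of $\mathcal C_{r+1}$ that violates (12). This proves (14).

Combine (14) with (10) and Lemma 1(a) on $I_r$. Together with the definition of $q_r$, this gives

$$
G_r\,z^{q_r+1}\le G_{r+1}\lesssim U\sqrt{G_r}\;z^{q'}.
$$

Eliminating $z$,

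$$
G_{r+1}\lesssim U\sqrt{G_r}\,(G_{r+1}/G_r)^{q'/(q_r+1)}.
$$

If $q_r<2q'$, the last exponent is at least $1/2$, and so $G_{r+1}\lesssim U^2$. If $q_r\ge2q'$, solving for $G_{r+1}$ gives $G_{r+1}\lesssim U^2G_r^{\gamma(q_r,q')}$.

Apply this for $r=R-1,R-2,\dots,1$, stopping if the first case occurs. If it does, then $G_R\lesssim U^2$. If it never does, then $q_1,\dots,q_R$ is a chain, and since every $\gamma$ is less than $1/2$,

$$
G_R\lesssim U^4\,n^{\gamma(q_1,q_2)\cdots\gamma(q_{R-1},q_R)}.
$$

In either event (13) gives (11). ∎

**Proof of Theorem 2:** The bound $c/n$ follows from the two densities $1$ and $1+cn^{-1/2}(2x-1)$. For the other bound we may assume $\beta>0$, so that $R\le\log_2k$. Fix a maximizing chain, and write $\gamma_j=\gamma(q_j,q_{j+1})$.

*The scales.* Take an even $B\asymp M$, with $B\ge64R^4M$ and $B$ larger than a constant depending on $k$. Put $\kappa=B^{-2k}$. We may assume $\kappa^4n^\beta\ge1$, since otherwise the bound $c/n$ suffices. Define $G_0=n$ and

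$$
r_j^{e_j}=\kappa/\sqrt{G_{j-1}},\qquad G_j=G_{j-1}\,r_j^{q_j+1}.
$$

Then $G_{j-1}=nF_j\rho_{j-1}$ and $G_R=nL_R\rho_R^{q_R+1}$. Since $(q_j+1)/e_j\le2$, we have $G_j\ge\kappa^2G_{j-1}^{\gamma_j}$. By induction,

$$
G_j\ge\kappa^4n^{\gamma_1\cdots\gamma_j}\ge\kappa^4n^\beta\ge1. \tag{15}
$$

Hence $r_j\le\kappa^{1/k}=B^{-2}$, as Lemma 4 requires.

Let $\underline p_v$ be the pointwise minimum of $p_\omega$ over the leaves at or below $v$. For $v$ at depth 1, Lemma 4 gives $\int_0^1\underline p_v\asymp1$. Divide all polynomials at or below $v$ by this integral. The estimates of Lemma 4 remain valid, and now $\int_0^1\underline p_v=1$.

Our prior draws the pointers, follows the path to its leaf $\omega$, and takes $f=p_\omega/\int_0^1p_\omega\in\mathcal P_k$.

*A nearby density made of independent layers.* By telescoping,

$$
p_\omega=\underline p_{v_1}+\sum_{j=1}^R\big(\underline p_{v_{j+1}}-\underline p_{v_j}\big).
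$$

We cut each increment down to its window, and include the increments of the nodes off the path as well. Define

$$
g_0=\underline p_{v_1},\qquad g_j=\sum_{v\text{ at depth }j}\big(\underline p_{v\theta_v}-\underline p_v\big)\mathbf 1_{J_v}\quad(1\le j\le R).
$$

Each $g_j$ is nonnegative and depends only on $\Theta_j$.

Put $s_j=|x-a_{v_j}|/\rho_{j-1}$. By (8), the part cut from the $j$-th increment is $\lesssim E_j(s_j)$, and it vanishes on $J_{v_j}$. Next consider a node whose ancestry first leaves the path at depth $j$. Its window is disjoint from $J_{v_j}$. Its term is $\lesssim E_j(0)$, by (8) applied to its ancestor at depth $j$. Each point lies in at most $R$ windows. Therefore

$$
\Big|\sum_{j=0}^Rg_j-p_\omega\Big|\lesssim\sum_{j=1}^RE_j(s_j)\,\mathbf 1\{x\notin J_{v_j}\}.
$$

By (9),

$$
n\int_0^1\frac{(\sum_jg_j-p_\omega)^2}{p_\omega}
\lesssim\sum_{j=1}^RG_{j-1}r_j^{2e_j}\int_{1/(8B)}^\infty\frac{(1+s)^{2q_{j+1}-2}}{s^{q_j}}\,ds
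\lesssim\kappa^2B^k. \tag{16}
$$

The integrals converge because $q_j\ge2q_{j+1}$.

For $j\ge1$ we have $g_j\lesssim E_1(0)=\kappa/\sqrt n$. So there is a nonrandom $\pi\asymp\kappa/\sqrt n$ with $\int g_j\le\pi$. Add to each such $g_j$ a constant on $[3/4,1]$ that makes its integral exactly $\pi$. Since $p_\omega\gtrsim1$ there, the bound $\kappa^2B^k$ in (16) still holds.

Let $\tilde f=(1+R\pi)^{-1}\sum_{j=0}^Rg_j$. Then $nH^2(f,\tilde f)\lesssim\kappa^2B^k=B^{-3k}$. For $B$ large, samples of size $n$ from $f$ and from $\tilde f$ are within $1/8$ in total variation, for all values of the pointers.

*The last pointer stays hidden.* A sample from $\tilde f$ can be generated as follows. Give each index $i$ an independent label $\ell_i\in\{0,\dots,R\}$, with probabilities proportional to $1,\pi,\dots,\pi$. Then draw $X_i$ from the density proportional to $g_{\ell_i}$. The labels are independent of the pointers. Condition on the labels and on the estimator's randomization. The variables $Y_j=(\Theta_j,(X_i)_{\ell_i=j})$ are then independent.

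In round $r$, let $T_{r,j}$ be the part of (2) formed by the indices with label $j$. The summary of that round is $T_{r,0}\oplus\dots\oplus T_{r,R}$, so Lemma 3 applies. Any guess of the parity of $\theta_{v_R}$ from $\hat f$ and $v_R$ is wrong with probability at least $1/2-1/8$. When the sample comes from $f$, it is wrong with probability at least $1/4$.

Given $v_R$, let $f_0$ and $f_1$ be the densities for even and odd parity. By (7), on $|x-a_{v_R}|\le c\rho_R$ with $c$ small we have $f_1\gtrsim L_R\rho_R^{q_R}$ and $f_0\le f_1/4$. Thus $H^2(f_0,f_1)\gtrsim G_R/n$. Guess the parity by taking whichever is closer to $\hat f$. A wrong guess implies $H(f,\hat f)\ge H(f_0,f_1)/2$. By (15), the Bayes risk is

$$
\gtrsim G_R/n\ge B^{-8k}n^{\beta-1}.\qquad∎
$$

**Proof of Theorem 3:** Let $\phi$ be a vector of basis functions for $V$, and discard the set where $\phi=0$. A *weight* is a positive integrable $w$ with $|\phi|/w$ bounded. Let $\phi_1^w,\dots,\phi_D^w$ be an orthonormal basis of $V$ for the norm $\|g\|_w^2=\int g^2/w$, and put

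$$
K_w(x)=\sum_a\phi_a^w(x)^2=\sup_{0\ne g\in V}g(x)^2/\|g\|_w^2,\qquad\text{so that}\quad\int K_w/w=D.
$$

For integrable $u\ge0$ and $\epsilon>0$, we construct a weight $w\ge u$ with

$$
K_w\le(D/\epsilon)\,w^2,\qquad\int(w-u)=\epsilon. \tag{17}
$$

The construction adapts the iteration for Lewis weights of Cohen and Peng (2015). Let $\Phi(w)=\{u+(u^2+4\epsilon K_w/D)^{1/2}\}/2$. If $w\le tw'$ with $t\ge1$, then $K_w\le tK_{w'}$, and so $\Phi(w)\le\sqrt t\,\Phi(w')$. The map $\Phi$ preserves the set of functions lying between two positive multiples of $u+|\phi|$. It is a contraction there in the complete metric $\sup|\log(w/w')|$. Its fixed point satisfies $w(w-u)=\epsilon K_w/D$, which gives (17).

Put $\epsilon_j=\alpha^{1-2^{-j}}$ and $\eta_j=\epsilon_j/(2\epsilon_{j-1})\le1/2$, so that $\alpha/\eta_j=2\epsilon_j$. Obtain $w_0$ from (17) with $u=0$ and $\epsilon=1$. In round $j$, write $w=w_{j-1}$. Average each $\phi_a^w/w$ over a new block of $\lfloor n/R\rfloor$ observations, after rounding its values to multiples of $1/n$. These functions are bounded by $\sqrt n$, so each sum takes $O(\log n)$ bits. Let $\hat g\in V$ have these averages as its coefficients in the basis $(\phi_a^w)$. Obtain $w_j$ from (17) with $u=\max(\hat g,\eta_jw)$ and $\epsilon=\epsilon_j$.

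We show by induction that $Q_j=\int(f-w_j)^2/w_j$ satisfies $\mathrm EQ_j\le100\epsilon_j$ for $j\ge1$. Given the past, the unrounded averages are unbiased for the coefficients of $f$, with total variance at most $(\alpha/D)\int K_wf/w^2$. For $j=1$ this is at most $\alpha$, by (17). For $j>1$, Cauchy–Schwarz and (17) give

$$
\int K_wf/w^2=D+\int K_w(f-w)/w^2\le D\big(1+\sqrt{Q_{j-1}/\epsilon_{j-1}}\big),
$$

whose expectation is at most $11D$. Allowing for rounding, $\mathrm E\|\hat g-f\|_w^2\le22\alpha+2D/n^2\le24\alpha$.

Pointwise,

$$
\frac{(f-u)^2}{u}\le\frac{(f-\hat g)^2}{\eta_jw}+\eta_j\frac{(w-f)_+^2}{w}.
$$

Indeed, $|f-u|\le|f-\hat g|$ unless $u=\eta_jw>f$, and in that case $u-f\le\eta_j(w-f)$. Raising $u$ to $w_j$ increases the left side by at most $w_j-u$. Also, $\int(w-f)_+^2/w$ is at most $1$ for $j=1$ and at most $Q_{j-1}$ for $j>1$. Hence

$$
\mathrm EQ_j\le24\alpha/\eta_j+100\,\eta_j\epsilon_{j-1}+\epsilon_j=99\,\epsilon_j.
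$$

Take $\hat f=w_R/\int w_R$. The inequality $\log t\le t-1$ gives $\int f\log(f/\hat f)\le\int f^2/w_R-2+\int w_R=Q_R$. The first inequality in (6) is standard. ∎

Theorems 1 and 2 give the first corollary at once.

**Corollary 1:** *Fix $k,R\ge1$, and let $C\log^2n\le M_n\le n^{o(1)}$. Then*

$$
\mathcal R_n(k,R,M_n)=n^{-1+\beta(k,R)+o(1)}.
$$

*The risk is $O(1/n)$ if and only if $R\ge\lfloor\log_2k\rfloor+1$.*

**Corollary 2:** *Let $f$ range over the densities that are polynomials of degree at most $k$ on each of $m\le n$ equal bins of $[0,1]$. Suppose each round records, for each bin, a summary (2) of the observations in that bin, with $M\ge C\log^2n$ bits per bin. Then the minimax squared Hellinger risk lies between*

$$
cM^{-8k}(m/n)^{1-\beta(k,R)}\quad\text{and}\quad C\,(m/n)^{1-\beta(k,R)}.
$$

**Proof of Corollary 2:** For the upper bound, again take $R\le\lfloor\log_2k\rfloor+1$ and $n\ge R$. Let bin $l$ have mass $\pi_l$ and conditional density $f_l$. Estimate $\pi_l$ by its frequency in the first block, and run the procedure of Theorem 1 in each bin. Let $n_l$ be the smallest number of observations that a block puts in bin $l$. Given the bin memberships, the proof of Theorem 1 applies with $n_l$ in place of $n$; it needs only that bisection stop at a relative width of at most $1/n_l$. The conditional risk for $f_l$ is thus $\lesssim(n_l+1)^{\beta-1}$.

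For binomial $Z$ we have $\mathrm E(Z+1)^{-1}\le1/\mathrm EZ$. Jensen's inequality then gives $\mathrm E(n_l+1)^{\beta-1}\lesssim(n\pi_l)^{\beta-1}$. Hence

$$
\mathrm EH^2(f,\hat f)\le2\sum_l\mathrm E(\sqrt{\pi_l}-\sqrt{\hat\pi_l})^2+2\sum_l\pi_l\,\mathrm EH^2(f_l,\hat f_l)
\lesssim\frac mn+n^{\beta-1}\sum_l\pi_l^\beta\lesssim(m/n)^{1-\beta}.
$$

For the lower bound, give each bin mass $1/m$. Draw the $f_l$ independently from the prior used in Theorem 2 for sample size $\lceil2n/m\rceil$. A given bin holds at most that many observations with probability at least $1/2$. Given the memberships and the data in the other bins, the estimate on this bin is computed from $R$ rounds of $M$ bits. The proof of Theorem 2 does not require the estimate to integrate to one. Each bin therefore contributes $\gtrsim m^{-1}M^{-8k}(n/m)^{\beta-1}$ to the Bayes risk. ∎

**Corollary 3:** *For fixed $R$, the exponent $1-2^{-R}$ of Theorem 3 is the largest that can be guaranteed for all finite-dimensional linear models with summaries of $n^{o(1)}$ bits.*

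**Proof of Corollary 3:** Take $q_j=2t^{R+1-j}$ for $j\le R$, and let the integer $t$ tend to infinity. Every factor in (3) tends to $1/2$, so $\beta(k,R)\to2^{-R}$ as $k\to\infty$. Now apply Theorem 2. ∎

## 4 Examples

Table 1 lists values computed from (3).

Table 1. The exponent $1-\beta(k,R)$ of the minimax rate.

| degree $k$ | $R=1$ | $R=2$ | $R=3$ | $R=4$ | $R=5$ |
|---|---|---|---|---|---|
| 1 | 1 | 1 | 1 | 1 | 1 |
| 2, 3 | 3/4 | 1 | 1 | 1 | 1 |
| 4, 5 | 5/8 | 23/24 | 1 | 1 | 1 |
| 6, 7 | 7/12 | 37/40 | 1 | 1 | 1 |
| 8, 9 | 9/16 | 51/56 | 239/240 | 1 | 1 |
| 16, 17 | 17/32 | 181/208 | 173/176 | 4319/4320 | 1 |

The quartic case shows the mechanism informally. With $y=x-a$, the hard densities are proportional to

$$
y^4-4b^3y+3b^4+\epsilon=(y-b)^2(y^2+2by+3b^2)+\epsilon .
$$

The first round finds $a$. It cannot find $b$ when $b$ is of order $n^{-1/6}$, because $b$ then changes the coefficients by only $n^{-1/2}$. The second round concentrates on the $n^{1/6}$ observations near $a$ and finds the double zero $a+b$. It cannot detect $\epsilon$ of order $n^{-3/4}$, although this costs $n^{-23/24}$ in squared Hellinger distance. A third round, centered at $a+b$, detects it.

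Next consider the original local moment estimator $\hat g$ on one bin, with $k\ge2$. Its error $\epsilon=\sup|\hat g-f|$ satisfies $\mathrm E\epsilon^2\lesssim1/n$. By (1) and Lemma 1(c) with $q=k$, its normalized positive part has risk $O(n^{-(k+1)/(2k)})$. For even $k$ this is $n^{-1+\beta(k,1)}$. So for even degrees the estimator of Sagae and Scott has the best exponent available from one short mergeable summary.

## 5 Discussion and Concluding Remarks

### 5.1 Discussion

#### 5.1.1 Smooth densities

The obstruction carries over to nonparametric classes. Fix $R$, and put $k=2^R$ and $\beta=\beta(k,R)$. A Hölder ball of any order $s$ contains $\mathcal P_k$ once its radius exceeds a constant depending on $k$. By Theorem 2, $R$ rounds of at most $n^{\beta/(16k)}$ bits leave risk $\gtrsim n^{-1+\beta/2}$ on that ball.

The raw data give $n^{-s/(s+1)}$ (Birgé, 1986), and the corresponding polynomial histogram has about $n^{1/(s+1)}$ bins. If $s+1>16k/\beta$, then $R$ summaries of that size miss the minimax rate by a power of $n$. No fixed number of such rounds serves all orders of smoothness.

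#### 5.1.2 The role of exact merging

Theorem 2 uses the fact that (2) is unchanged under every division of the data, including the division into hidden layers. It does not cover summaries whose value depends on the order of merging, which Agarwal et al. (2013) allow. Nor does it count physical scans of the data. The estimator of Theorem 1 reads each observation at most once, but it must stop $R-1$ times to revise what it records.

Exponents involving $2^{-R}$ also occur in batched bandit problems (Perchet et al., 2016). There the statistician chooses what to observe, whereas here only the summary is chosen.

#### 5.1.3 What is left open

When $\beta>0$ and $M\asymp\log^2n$, the bounds (4) and (5) differ by a power of $\log n$. We have not found the best power of $M$ or the dependence of the constants on $k$. The upper bounds assume that the density belongs to the model, and the fit in Lemma 2 is not in closed form. For polynomials in several variables, Theorem 3 applies, but we do not know the exact exponent.

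### 5.2 Concluding Remarks

Local moments give the rate of the raw data when the polynomial density stays away from zero. When it may approach zero and its degree is at least two, every single short summary that merges exactly loses a power of $n$ in worst-case Hellinger risk. Formula (3) gives the power that remains after each further round, and it vanishes when the number of rounds reaches the number of binary digits of the degree.
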